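\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[body={15.5cm,21cm},top=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\T}{\mathcal T}
\newcommand{\St}{\mathcal S}
\newcommand{\E}{\mathcal E}

\begin{document}

\title{Aggregation of Reward Families in the Optimal Multiple Stopping Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the general theory of optimal multiple stopping, the reward is a family of random variables indexed by vectors of stopping times. We study when such a family comes from a measurable random field. Let the probability space be separable and let the exercise rights form a countable partially ordered set. If the order is a well partial order, for instance if there are finitely many rights or one increasing sequence of rights, then every reward family which is upper or lower semicontinuous in probability can be aggregated, and the aggregable families are characterized by a closed graph property. For every other countable order, some upper semicontinuous family in the Brownian filtration cannot be aggregated. With finitely many rights, right-continuity in probability in each stopping time is also sufficient, and separability is then not needed. For nonnegative rewards of this last kind, the value functions under a nonlinear expectation in the sense of Bayraktar and Yao are aggregated jointly in the past exercise dates. The exercise rules defined by essential infima are therefore hitting times.
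\end{abstract}

\textbf{Key words}: multiple optimal stopping, aggregation, nonlinear expectations, analytic sets, well partial orders.

\textbf{MSC-classification}: 60G40, 60G07, 03E15

\section{Introduction}

The reward of an optimal single stopping problem is usually a process $\{X_t\}_{t\in[0,T]}$, but the value $\sup_\tau E[X_\tau]$ involves only the random variables $X_\tau$. Following El Karoui \cite{E}, one may therefore start from any family $\{X(\tau)\}$ such that $X(\tau)=X(\sigma)$ a.s.\ on $\{\tau=\sigma\}$. The aggregation problem asks whether such a family comes from a process. The difficulty is that there are uncountably many stopping times and each $X(\tau)$ is defined up to its own null set. The basic result is due to Dellacherie and Lenglart \cite{DL}: an adapted family which is upper semicontinuous from the right is aggregated by an optional process.

With $d$ exercise rights, one considers
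\[
v(S)=\esssup_{\tau_1,\dots,\tau_d\geq S}\E_S[X(\tau_1,\dots,\tau_d)].
\]
This problem was studied in the language of families by Kobylanski, Quenez and Rouy-Mironescu \cite{KQR} for the classical expectation, by Li \cite{L} for filtration consistent nonlinear expectations, and by Grigorova, Quenez and Yuan \cite{GQY} for Bermudan strategies. Both \cite{KQR} and \cite{L} end with aggregation results. Under an additional almost sure uniform right-continuity, they aggregate the one-parameter families which appear in the reduction to single stopping. They do not aggregate the reward $X(\tau_1,\dots,\tau_d)$ itself, or the continuation values as functions of the past exercise dates. Kobylanski and Quenez \cite{KQ} describe the aggregation problems for multiple stopping times as ``particularly knotty and difficult'', and we know of no analogue of the theorem of \cite{DL} for two or more stopping times.

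The one-parameter theory does not carry over directly. Already for $d=2$, neither upper semicontinuity from the right nor continuity in expectation is sufficient. A family may also be continuous in probability although no field with upper semicontinuous or right-continuous paths aggregates it. Section 4 gives examples.

Our main result is a multiparameter Dellacherie--Lenglart theorem, together with the exact class of order constraints for which it holds. Let the rights be indexed by a countable partially ordered set $I$, where $i\preceq j$ imposes $\tau_i\leq\tau_j$. We prove that the following statements are equivalent (Theorems \ref{main} and \ref{converse}):
\begin{description}
\item[(1)] on every separable filtered probability space, every reward family which is upper or lower semicontinuous in probability is aggregated by a measurable field;
\item[(2)] $I$ is a well partial order, that is, it has no infinite antichain and no infinite strictly decreasing sequence.
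\end{description}
Thus (1) holds for finitely many rights and for $\tau_1\leq\tau_2\leq\cdots$. It fails for $\tau_1\geq\tau_2\geq\cdots$ and for infinitely many unconstrained rights. Under (2) and separability we also obtain a necessary and sufficient condition on the family: it can be aggregated if and only if it is a continuous image of a Polish-valued family with closed graph.

For finitely many rights we treat right-continuous rewards as well, in an arbitrary filtration. Right-continuity in probability in each variable implies aggregation (Theorem \ref{rc}). A bounded family which is only right-continuous in classical expectation has the same expected values as a field (Corollary \ref{rce}). It follows from Theorem \ref{rc} that every reward covered by the existence theorem of \cite{L} is a field. Its value functions are fields too, and the exercise times defined there are hitting times of fixed measurable sets (Theorem \ref{values}). The additional regularity assumed in Section 5 of \cite{L} is not needed for this.

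The proof of the main result describes a strategy, at each exercise date, by the conditional law of its continuation. We show by induction along the exercise dates that the possible conditional laws are described by an analytic set, and we return to Borel sets by the first reflection theorem. The tools are Knight's prediction process \cite{Kn}, projections depending on a parameter in the spirit of Stricker and Yor \cite{SY}, and classical descriptive set theory \cite{K}. Without a filtration, the corresponding results are the representation of closed decomposable sets by Hiai and Umegaki \cite{HU} and of continuous local operators by Ponosov \cite{P}. The counterexample for general orders uses decisions accumulating at time zero, an idea which goes back to Tsirelson \cite{Ts}; see \cite{BL} for related failures in the theory of causal couplings.

Section 2 contains the definitions and the results for right-continuous families. Section 3 proves the main aggregation theorem, and Section 4 gives its converse and the other counterexamples. Section 5 deals with the $d$-stopping problem under nonlinear expectation. The results that we quote are collected in the Appendix.

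\section{Aggregation of right-continuous families}

Fix $T>0$ and a complete probability space $(\Omega,\F,P)$ with a filtration $\{\F_t\}_{t\in[0,T]}$ satisfying the usual conditions, where $\F=\F_T$. We write $\St_S$ for the set of stopping times between $S$ and $T$, and $\mathcal O$ for the optional $\sigma$-field. For a Polish space $Z$, the space $L^0(Z)$ of $Z$-valued random variables carries the topology of convergence in probability.

Let $(I,\preceq)$ be a nonempty countable partially ordered set, and put
\[
K=\{t\in[0,T]^I:\ t_i\leq t_j\text{ whenever }i\preceq j\}.
\]
This set is compact for the metric $\sum_i c_i|t_i-t'_i|$, where $c_i>0$ and $\sum_i c_i=1$. A \emph{strategy} is a vector $\tau=(\tau_i)_{i\in I}$ of stopping times with values in $K$. The set $\T$ of strategies is closed in $L^0(K)$. The $d$-stopping problem corresponds to $d$ incomparable rights, and then $\T=\St_0^d$.

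\begin{definition}
A family $\{X(\tau),\tau\in\T\}$ of random variables with values in a Polish space is \emph{local} if $X(\tau)=X(\tau')$ a.s.\ on $\{\tau=\tau'\}$ for all $\tau,\tau'\in\T$. A real local family is \emph{admissible} if each $X(\tau)$ is $\F_{\sup_i\tau_i}$-measurable. A \emph{field} is a $\mathcal B(K)\otimes\F$-measurable real function $F$. We write $F(\tau)$ for $\omega\mapsto F(\tau(\omega),\omega)$, and we say that $F$ \emph{aggregates} $X$ if $X(\tau)=F(\tau)$ a.s.\ for every $\tau\in\T$.
\end{definition}

In the next lemma, $\E$ is the classical expectation or any $\mathbb F$-expectation as in the Appendix.

\begin{lemma}\label{proj}
Let $U$ be a Polish space and let $f:U\times\Omega\to[0,L]$ be measurable, where $L<\infty$. There is a $\mathcal B(U)\otimes\mathcal O$-measurable function $g$ such that $g(u,S)=\E_S[f(u)]$ a.s.\ for every $S\in\St_0$ and every $\F_S$-measurable $U$-valued random variable $u$.
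\end{lemma}

\begin{proof}
If $f=\sum_k 1_{B_k}(u)\xi_k$ for a finite Borel partition $\{B_k\}$ of $U$, take $g(u,s)=\sum_k1_{B_k}(u)\E_s[\xi_k]$ and use the local property. If $f_n\to f$ pointwise and $g_n$ is suitable for $f_n$, then $\limsup_ng_n$ is suitable for $f$ by dominated convergence. By the monotone class theorem, a class which contains the above step functions and is closed under pointwise limits contains all measurable $[0,L]$-valued functions.
\end{proof}

\begin{remark}
Suppose that $F$ aggregates an admissible family. Apply Lemma \ref{proj} to $\pi/2+\arctan F$, with $u=\tau$ and $S=\sup_i\tau_i$. The family is then also aggregated by a field of the form $g(t,\sup_it_i,\omega)$, with $g$ measurable for $\mathcal B(K)\otimes\mathcal O$. Hence we need not keep track of adaptedness, and we state the aggregation results for local families.
\end{remark}

We write $[s]_n$ for the smallest point of the grid $\{kT2^{-n}:0\le k\le 2^n\}$ which is not less than $s$. A map on $\St_0^d$ is \emph{separately right-continuous} if it is continuous along every sequence in which one coordinate decreases to its limit and the others stay fixed.

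\begin{theorem}\label{rc}
A real local family $\{X(\tau),\tau\in\St_0^d\}$ is aggregated by a field under either of the following conditions:
\begin{description}
\item[(i)] $X$ is separately right-continuous in probability;
\item[(ii)] $X$ is bounded by a constant, and $\tau\mapsto E[\xi X(\tau)]$ is separately right-continuous for every bounded random variable $\xi$.
\end{description}
\end{theorem}

\begin{proof}
If $X$ satisfies (i), then $\arctan X$ satisfies (ii). So assume (ii), with $|X|\leq1$. We use induction on $d$, the case $d=0$ being trivial. On $\{\tau_i=\max_l\tau_l\}$ we have $\tau=(\tau_l\wedge\tau_i)_l$. By locality and symmetry, it is therefore enough to find a field which agrees with $X$ at all $\tau$ such that $\tau_d=\max_l\tau_l$.

For each grid point $q$, the induction hypothesis gives a field $F^q$, bounded by $1$, which aggregates $X(\cdot,q)$. Put $F_n(t)=F^{[t_d]_n}(t_1,\dots,t_{d-1})$. If $\nu$ is an $\F_{\tau_d}$-measurable integer, then $[\tau_d]_\nu$ is a stopping time, and locality gives
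\begin{equation}\label{index}
F_\nu(\tau)=X(\tau_1,\dots,\tau_{d-1},[\tau_d]_\nu).
\end{equation}
Fix $\tau$ with $\tau_d=\max_l\tau_l$. Write $\langle\xi,\eta\rangle=E[\xi\eta\mid\F_{\tau_d}]$, and evaluate all fields and families inside brackets at $\tau$. We claim that, for bounded $\xi$,
\begin{equation}\label{weak}
\langle\xi,F_n-X\rangle\to0\quad\text{a.s.}
\end{equation}
Otherwise, after changing the sign of $\xi$ if necessary, there are $\varepsilon>0$ and a non-null $B\in\F_{\tau_d}$ on which the bracket exceeds $\varepsilon$ for infinitely many $n$. Let $\nu_k$ be the $k$-th such $n$ on $B$, and let $\nu_k=k$ elsewhere. Then $[\tau_d]_{\nu_k}\downarrow\tau_d$, while $E[1_B\xi(F_{\nu_k}(\tau)-X(\tau))]\geq\varepsilon P(B)$. By \eqref{index}, this contradicts (ii).

Enumerate the finite rational convex combinations of the $F_n$ as $H_1,H_2,\dots$. Two applications of \eqref{weak} give
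\[
\langle H_l-X,H_l-X\rangle=\lim_n\lim_m\langle H_l-F_n,H_l-F_m\rangle\quad\text{a.s.}
\]
Since $\tau$ is $\F_{\tau_d}$-measurable, Lemma \ref{proj} shows that the right-hand side equals $R_l(\tau)$ for a field $R_l$ which does not depend on $\tau$. Moreover $\inf_lR_l(\tau)=0$ a.s. Indeed, by \eqref{weak}, for almost every $\omega$ and every $k$ there are $n_1<\dots<n_k$ with $|\langle F_{n_a}-X,F_{n_b}-X\rangle(\omega)|\leq1/k$ for $a\neq b$. The average $H_l$ of these $k$ fields satisfies $R_l(\tau)(\omega)\leq5/k$.

Let $l_k(t,\omega)$ be the first $l$ with $R_l(t,\omega)\leq2^{-k}$, or $1$ if there is none. Since $l_k(\tau)$ is $\F_{\tau_d}$-measurable, we have $E|H_{l_k}(\tau)-X(\tau)|^2\leq2^{-k}$. Hence $\limsup_kH_{l_k}$ is the required field.
\end{proof}

\begin{corollary}\label{rce}
Let $\{X(\tau),\tau\in\St_0^d\}$ be a bounded local family such that $E[X(\tau^n)]\to E[X(\tau)]$ whenever $\tau^n\downarrow\tau$. There is a bounded field $F$ such that
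\[
E[X(\tau)\mid\F_S]=E[F(\tau)\mid\F_S]\quad\text{for all }S\in\St_0\text{ and }\tau\in\St_S^d.
\]
\end{corollary}

\begin{proof}
Let $a=(a_1,\dots,a_j)$ be a list of distinct rights and let $\sigma\in\St_0^j$. Let $x_a(\sigma)$ be the reward of the strategy which exercises $a_l$ at $\sigma_l\wedge\sigma_j$ for $l\leq j$, and the other rights at $T$. Let $x'_a(\sigma)$ be the reward when $a_j$ is moved to $T$ as well. The family
\[
Y_a(\sigma)=E[x_a(\sigma)-x'_a(\sigma)\mid\F_{\sigma_j}]
\]
is bounded. It is local because both strategies are $\F_{\sigma_j}$-measurable.

Let $\sigma^n\downarrow\sigma$ and $B\in\F_{\sigma_j}$. Then $E[1_BY_a(\sigma^n)]=E[X(\theta^n)]-E[x'_a(\sigma^n)]$, where $\theta^n$ is the strategy in $x_a(\sigma^n)$ with $a_j$ moved to $T$ outside $B$. The strategies in both terms decrease, so $E[1_BY_a(\sigma^n)]\to E[1_BY_a(\sigma)]$. For bounded $\xi$ we also have $E[\xi\mid\F_{\sigma^n_j}]\to E[\xi\mid\F_{\sigma_j}]$ in $L^1$. Hence $Y_a$ satisfies condition (ii) of Theorem \ref{rc} and is aggregated by a bounded field $F_a$.

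For $t\in[0,T]^d$, list the rights as $a_1,\dots,a_d$ in increasing order of $t_i$, breaking ties by the index, and put
\[
F(t)=X(T,\dots,T)+\sum_{j=1}^dF_{(a_1,\dots,a_j)}(t_{a_1},\dots,t_{a_j}).
\]
The order statistics $\sigma_j$ of $\tau\in\St_S^d$ belong to $\St_S$, and the list $(a_1,\dots,a_j)$ is $\F_{\sigma_j}$-measurable. By locality, $X(\tau)-X(T,\dots,T)$ is the telescoping sum of the corresponding differences $x_a-x'_a$. Conditioning the $j$-th difference on $\F_{\sigma_j}$ gives the result.
\end{proof}

\section{Aggregation of semicontinuous families}

A finite or infinite sequence $(i_n)$ in $I$ is \emph{bad} if there are no $m<n$ with $i_m\preceq i_n$. The order is a \emph{well partial order} if there is no infinite bad sequence. By Ramsey's theorem, this agrees with the description in the Introduction. The probability space is \emph{separable} if $\F$ is generated by countably many events and the null sets.

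\begin{definition}
A real local family $X$ is \emph{upper semicontinuous} if $(X(\tau^n)-X(\tau))^+\to0$ in probability whenever $\tau^n\to\tau$ in probability. It is \emph{lower semicontinuous} if $-X$ is upper semicontinuous. A Polish-valued local family $W$ has \emph{closed graph} if the following holds for every event $B$: if $\tau^n\to\tau$ in probability and $W(\tau^n)\to w$ in probability on $B$, then $W(\tau)=w$ a.s.\ on $B$.
\end{definition}

\begin{theorem}\label{main}
Suppose that $I$ is a countable well partial order and that the probability space is separable. Let $\{X(\tau),\tau\in\T\}$ be a real local family.
\begin{description}
\item[(i)] If $X$ is upper or lower semicontinuous, then it is aggregated by a field.
\item[(ii)] $X$ is aggregated by a field if and only if $X(\tau)=f(W(\tau))$ for all $\tau$, where $W$ is a local family with closed graph and values in a Polish space $Z$, and $f:Z\to\mathbb R$ is continuous.
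\end{description}
\end{theorem}

The assumptions of Theorem \ref{main} are in force for the rest of this section. Fix a random variable $\iota$ with values in $\Xi=\{0,1\}^{\mathbb N}$ which generates $\F$ up to null sets. Every Polish-valued random variable is a.s.\ a Borel function of $\iota$, and the spaces $L^0(Z)$ and $\T$ are Polish. Let $Z_\partial$ be $Z$ with an isolated point $\partial$ added.

\begin{definition}
A set $\V\subset\T\times L^0(Z_\partial)$ is \emph{local} if it contains $\T\times\{\partial\}$ and has the following property. If $(\tau^n,w^n)\in\V$ for all $n$, if $(\tau,w)\in\T\times L^0(Z_\partial)$, and if almost every $\omega$ satisfies $(\tau,w)(\omega)=(\tau^n,w^n)(\omega)$ for some $n$, then $(\tau,w)\in\V$.
\end{definition}

Theorem \ref{main} rests on the following representation, which we prove afterwards.

\begin{theorem}\label{sets}
For every closed local set $\V$ there is an analytic set $A\subset\Xi\times K\times Z$ such that, for $(\tau,w)\in\T\times L^0(Z_\partial)$,
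\[
(\tau,w)\in\V\iff(\iota,\tau,w)\in A\text{ a.s.\ on }\{w\neq\partial\}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{main}]
We prove (i) and the sufficiency in (ii) together. In (i) we may assume that $X$ is upper semicontinuous. We then take $Z=\mathbb R$, $f(z)=z$, and
\[
\V=\{(\tau,w):w\leq X(\tau)\text{ a.s.\ on }\{w\neq\partial\}\}.
\]
In (ii) we take $\V=\{(\tau,w):w=W(\tau)\text{ a.s.\ on }\{w\neq\partial\}\}$. In both cases $\V$ is closed and local. Its elements satisfy $f(w)\leq X(\tau)$ on $\{w\neq\partial\}$, and for each $\tau$ equality is attained by some $Z$-valued $w$.

The map $X:\T\to L^0(\mathbb R)$ is Borel. In (i), $\tau\mapsto E[\xi\arctan X(\tau)]$ is upper semicontinuous for bounded $\xi\geq0$, so $\arctan X$ is a Borel map into the separable space $L^2$. In (ii), $W$ is Borel by Proposition \ref{dst}(3).

Let $A$ be given by Theorem \ref{sets}. For rational $r$, the set
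\[
A_r=\{(e,t):\ (e,t,z)\in A\text{ for some }z\text{ with }f(z)\geq r\}
\]
is analytic, and
\begin{equation}\label{level}
\{(\iota,\tau)\in A_r\}=\{X(\tau)\geq r\}\quad\text{a.s., for every }\tau\in\T.
\end{equation}
The inclusion $\supset$ follows from the attainment of equality. For $\subset$, use Proposition \ref{dst}(2) to select $w$ with $(\iota,\tau,w)\in A$ and $f(w)\geq r$ on the left-hand event, and put $w=\partial$ elsewhere. Then $(\tau,w)\in\V$, so $X(\tau)\geq r$ on that event.

The measures $\mu_\tau=P((\iota,\tau)\in\cdot\,,\,X(\tau)<r)$ depend on $\tau$ in a Borel way and vanish on $A_r$. By Proposition \ref{dst}(5), they all vanish on some Borel set $B_r\supset A_r$. Then \eqref{level} also holds for $B_r$. Consequently $F(t,\omega)=\sup\{r\in\mathbb Q:(\iota(\omega),t)\in B_r\}$, set to $0$ where it is infinite, aggregates $X$.

Conversely, suppose that a field aggregates $X$. A field involves only countably many events of $\F$, so outside one null set it equals $F'(\iota,t)$ for a Borel function $F'$. By Proposition \ref{dst}(3), there is a continuous bijection $h$ from a Polish space $Z$ onto the graph of $F'$, with Borel inverse. Put $W(\tau)=h^{-1}(\iota,\tau,F'(\iota,\tau))$, and let $f$ be the last coordinate of $h$. If $\tau^n\to\tau$ and $W(\tau^n)\to w$ in probability on $B$, then the first two coordinates of $h(w)$ equal $(\iota,\tau)$ on $B$. Hence $w=W(\tau)$ on $B$, and $W$ has closed graph.
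\end{proof}

To prove Theorem \ref{sets}, we first divide a strategy into stages. The finite bad sequences form a countable tree without infinite branches. If $t\in K$ and $t_{i_1}>\dots>t_{i_n}$, then $(i_1,\dots,i_n)$ is bad. Hence $\{t_i:i\in I\}$ is well ordered, and its order type is bounded by the rank of this tree, a countable ordinal which does not depend on $t$.

Let $t^{[0]}=(T)_{i\in I}$, and define recursively
\[
s_{\beta+1}(t)=\inf\{t_i:t_i^{[\beta]}=T\}\wedge T,\qquad
t_i^{[\beta+1]}=\begin{cases}t_i&\text{if }t_i\leq s_{\beta+1}(t),\\T&\text{otherwise,}\end{cases}
\]
with $t^{[\beta]}=\inf_{\gamma<\beta}t^{[\gamma]}$ at limit ordinals. Thus $t^{[\beta]}$ keeps the first $\beta$ exercise dates and moves the others to $T$. These maps are Borel, $t^{[\beta]}\in K$, and for $\gamma\leq\beta$ the quantities $t^{[\gamma]}$ and $s_\gamma(t)$ are the same for $t$ and for $t^{[\beta]}$. Fix a countable successor ordinal $\lambda$ such that $s_\lambda\equiv T$, so that $t^{[\lambda]}=t$. For each limit ordinal $\beta<\lambda$, fix successor ordinals $\gamma_k\uparrow\beta$.

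Let $\tau\in\T$. By induction, $s_{\beta+1}(\tau)$ is a stopping time and $\tau^{[\beta]}$ is a strategy. Here one uses that $\{\tau_i\leq r,\tau_i^{[\beta]}=T\}=\{\tau_i\leq r\}\setminus\{\tau_i^{[\beta]}\leq r\}$ for $r<T$. Let $\G_0(\tau)$ be generated by the null sets, and put
\[
\G_{\beta+1}(\tau)=\F_{s_{\beta+1}(\tau)},\qquad\G_\beta(\tau)=\bigvee_k\G_{\gamma_k}(\tau)\ \text{ for limit }\beta.
\]
These $\sigma$-fields increase with $\beta$. The $\sigma$-field $\G_\beta(\tau)$ depends only on $\tau^{[\beta]}$ and makes it measurable.

The RCLL martingales $P(\iota\in C\mid\F_s)$, where $C$ runs over the cylinders of $\Xi$, define a measure-valued RCLL process. It can be written as $\Pi(s,\iota)$ with $\Pi$ Borel, and $\Pi(\sigma,\iota)$ is the conditional law of $\iota$ given $\F_\sigma$ for every $\sigma\in\St_0$. Let $\Pi_0$ be the law of $\iota$ and let $\Pi_{\beta+1}(e,t)=\Pi(s_{\beta+1}(t),e)$. At a limit ordinal, let $\Pi_\beta=\lim_k\Pi_{\gamma_k}$ where the limit exists, and $\Pi_\beta=\Pi_0$ elsewhere. By martingale convergence, $\Pi_\beta(\iota,\tau)$ is the conditional law of $\iota$ given $\G_\beta(\tau)$.

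Next we encode continuations by measures. Put $Y=K\times Z_\partial$, and let $\rho$ be the sum of the metrics of the two factors, truncated at $1$. The notation introduced for $t$ and $\tau$ will also be used for $y=(t,z)$ and $\zeta=(\tau,w)$. Let $\mathbb M$ be the Polish space of probability measures on $\Xi\times Y$, and write $m^\Xi$ for the first marginal of $m$. Let $\mathbb G\subset\mathbb M$ consist of the measures carried by the graph of a Borel map from $\Xi$ to $Y$. There is a Borel map $g:\mathbb M\times\Xi\to Y$ such that
\[
\mathbb G=\{m:\ y=g(m,e)\text{ for }m\text{-a.e.\ }(e,y)\}.
\]
Indeed, embed $Y$ in the Hilbert cube, and let $g(m,e)$ be the limit of the $m$-averages of $y$ over $[e|k]\times Y$, where $[e|k]$ is the cylinder of length $k$ containing $e$. Use a fixed point of $Y$ when there is no limit in $Y$. In particular, $\mathbb G$ is Borel.

For $\zeta\in L^0(Y)$, we call the conditional law $m$ of $(\iota,\zeta)$ given a $\sigma$-field $\G$ the \emph{plan} of $\zeta$ given $\G$. Since $\zeta$ is a function of $\iota$, we have $m\in\mathbb G$ and $\zeta=g(m,\iota)$ a.s. Conversely, if $m\in\mathbb G$ is $\G$-measurable and $m^\Xi$ is the conditional law of $\iota$, then $m$ is the plan of $g(m,\iota)$. For $\zeta\in\V$ we write $m_\beta(\zeta)$ for its plan given $\G_\beta(\zeta)$.

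We need two lemmas. The first allows us to paste elements of $\V$.

\begin{lemma}\label{paste}
Let $\zeta^n=(\tau^n,w^n)$ be countably many elements of $\V$ with a common truncation $\tau^{[\beta]}$, and put $\sigma^n=s_{\beta+1}(\tau^n)$.
\begin{description}
\item[(i)] If $\nu$ is a random index with $\{\nu=n\}\in\F_{\sigma^n}$ for all $n$, then $\zeta^\nu\in\V$, and $m_{\beta+1}(\zeta^\nu)=m_{\beta+1}(\zeta^n)$ on $\{\nu=n\}$.
\item[(ii)]Suppose that finitely many events $A_n\in\F_{\sigma^n}$ cover $\Omega$. Let $\nu(\omega)$ minimize $\sigma^n(\omega)$ among the $n$ with $\omega\in A_n$, with ties going to the smallest index. Then $\nu$ satisfies the assumption of (i).
\end{description}
\end{lemma}

\begin{proof}
For $r<T$ we have
\[
\{\tau_i^\nu\leq r\}=\{\tau_i^{[\beta]}\leq r\}\cup\bigcup_n\{\nu=n,\ \sigma^n\leq\tau^n_i\leq r\}\in\F_r.
\]
So $\tau^\nu$ is a strategy, and $\zeta^\nu\in\V$ by locality. The event $\{\nu=n\}$ belongs to both $\F_{\sigma^n}$ and $\F_{\sigma^\nu}$, and these $\sigma$-fields have the same trace on it. This gives the identity of the plans. Part (ii) holds because $A_l\cap\{\sigma^l\leq\sigma^n\}$ and $A_l\cap\{\sigma^l<\sigma^n\}$ belong to $\F_{\sigma^n}$.
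\end{proof}

The second lemma turns closeness of two plans at a given $\omega$ into closeness in conditional mean. The two plans may be taken at different times.

\begin{lemma}\label{dist}
Let $\bar\zeta\in L^0(Y)$. There are bounded continuous functions $\varphi_l$ on $\Xi\times Y$ and random variables $\eta_l\to0$ a.s.\ with the following property. Suppose that each of $\G,\G'$ is of the form $\G_\beta(\tau)$ for some $\beta\geq1$ and some $\tau$. If $m$ is the plan of $\bar\zeta$ given $\G$, and $m'$ is the plan of some $\zeta'\in L^0(Y)$ given $\G'$, then
\[
E[\rho(\zeta',\bar\zeta)\mid\G']\leq\int\varphi_l\,d(m'-m)+2\eta_l\quad\text{a.s., for every }l.
\]
\end{lemma}

\begin{proof}
Choose locally constant maps $f_l:\Xi\to Y$ with $E[\rho(\bar\zeta,f_l(\iota))]\leq4^{-l}$. Put
\[
\varphi_l(e,y)=\rho(y,f_l(e)),\qquad\eta_l=\sup_{s\in[0,T]}E[\rho(\bar\zeta,f_l(\iota))\mid\F_s].
\]
Doob's inequality and the Borel--Cantelli lemma give $\eta_l\to0$ a.s. By optional sampling and martingale convergence, $\eta_l$ bounds the conditional expectations of $\rho(\bar\zeta,f_l(\iota))$ given $\G$ and given $\G'$. Hence $\int\varphi_l\,dm\leq\eta_l$ and $E[\rho(\zeta',\bar\zeta)\mid\G']\leq\int\varphi_l\,dm'+\eta_l$.
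\end{proof}

\begin{proof}[Proof of Theorem \ref{sets}]
By induction on $\beta\leq\lambda$, we construct analytic sets $C_\beta\subset\mathbb G$ with two properties.
\begin{description}
\item[(a)] If $\zeta\in\V$, then $m_\beta(\zeta)\in C_\beta$ a.s.
\item[(b)] Let $\tau\in\T$ and $\zeta\in L^0(Y)$ satisfy $\zeta^{[\beta]}=\tau^{[\beta]}$. Let $m$ be the plan of $\zeta$ given $\G_\beta(\tau)$, and put $B=\{m\in C_\beta\}$. Then the random variable $\bar\zeta$ which equals $\zeta$ on $B$ and $(\tau^{[\beta]},\partial)$ outside $B$ belongs to $\V$.
\end{description}
In (b), the time component of $\zeta$ is not assumed to be a strategy. Note that $B\in\G_\beta(\tau)$, so the plan of $\bar\zeta$ equals $m$ on $B$. At stage $\lambda$ the plan of $\zeta$ is $\delta_{(\iota,\zeta)}$. The theorem therefore follows from (a) and (b) with
\[
A=\{(e,t,z)\in\Xi\times K\times Z:\ \delta_{(e,t,z)}\in C_\lambda\}.
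\]

Once $C_\beta$ is constructed, define the fibres
\[
C_\beta(e,t)=\{m\in C_\beta:\ m^\Xi=\Pi_\beta(e,t),\ y^{[\beta]}=t^{[\beta]}\ m\text{-a.e.}\}.
\]
Their graph is analytic, and they depend on $t$ only through $t^{[\beta]}$. Put $\V_\beta(\tau)=\{\zeta\in\V:\zeta^{[\beta]}=\tau^{[\beta]}\}$. Applying (a), and applying (b) to $g(m,\iota)$, we obtain:
\begin{description}
\item[(c)] The $\G_\beta(\tau)$-measurable selections of $C_\beta(\iota,\tau)$ are exactly the plans $m_\beta(\zeta)$ with $\zeta\in\V_\beta(\tau)$.
\end{description}
The fibre $C_\beta(\iota,\tau)$ is determined by the $\G_\beta(\tau)$-measurable pair $(\Pi_\beta(\iota,\tau),\tau^{[\beta]})$, so Proposition \ref{dst}(2) yields $\G_\beta(\tau)$-measurable selections. A selection defined on an event of $\G_\beta(\tau)$ can be completed by the plan of $(\tau^{[\beta]},\partial)$.

\medskip\noindent\emph{Step 1: the initial stage.}
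Let $C_0$ be the set of laws of $(\iota,\zeta)$ with $\zeta\in\V$. It is a continuous image of the Polish space $\V$, hence analytic. Property (a) is clear. Property (b) holds because the law of $(\iota,\zeta)$ determines $\zeta$ a.s.

\medskip\noindent\emph{Step 2: the plans available at the next stage.}
Assume that $C_\beta$ has been constructed. Let $\mathcal U$ be the countable collection of Borel sets
\[
O=\Big\{m\in O':\int s_{\beta+1}\,dm<q\Big\},
\]
where $O'$ runs over a countable base of $\mathbb M$ and $q$ is rational. For $\tau\in\T$, let $\Lambda_O(\tau)$ be the essential union of the events $\{m_{\beta+1}(\zeta)\in O\}$ over $\zeta\in\V_\beta(\tau)$. These events are directed upwards. Indeed, given $\zeta^1$ and $\zeta^2$, apply Lemma \ref{paste} with $A_n=\{m_{\beta+1}(\zeta^n)\in O\}$ for $n=1,2$, with $\zeta^3=(\tau^{[\beta]},\partial)$, and with $A_3=\Omega$. Since $\sigma^3=T$, we have $\nu\le2$ on $A_1\cup A_2$.

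We construct an analytic set $D_O\subset\Xi\times K$, depending on $t$ only through $t^{[\beta]}$, such that
\begin{equation}\label{hit}
\Lambda_O(\tau)=\{(\iota,\tau)\in D_O\}\quad\text{a.s., for every }\tau\in\T.
\end{equation}
Let $\Psi(m,e)$ be the image of $\Pi_{\beta+1}(e,g(m,e))$ under $e'\mapsto(e',g(m,e'))$. The map $\Psi$ is Borel. For $\zeta\in\V$ we have $\zeta=g(m_\beta(\zeta),\iota)$, and $m_\beta(\zeta)$ is $\G_{\beta+1}(\zeta)$-measurable. Hence $m_{\beta+1}(\zeta)=\Psi(m_\beta(\zeta),\iota)$ a.s. For a cylinder $C\subset\Xi$, put
\[
p_{O,C}(m)=m^\Xi\{e'\in C:\Psi(m,e')\in O\},\qquad
r_{O,C}(e,t)=\sup_{m\in C_\beta(e,t)}p_{O,C}(m),
\]
with $\sup\emptyset=0$. The sets $\{r_{O,C}>a\}$ are analytic. For $\zeta\in\V_\beta(\tau)$ we have
\begin{equation}\label{pOC}
p_{O,C}(m_\beta(\zeta))=P\big(m_{\beta+1}(\zeta)\in O,\ \iota\in C\mid\G_\beta(\tau)\big).
\end{equation}
It follows that
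\begin{equation}\label{rOC}
r_{O,C}(\iota,\tau)=P\big(\Lambda_O(\tau)\cap\{\iota\in C\}\mid\G_\beta(\tau)\big)\quad\text{a.s.}
\end{equation}
The inequality $\geq$ follows from (c), \eqref{pOC} and upward directedness. If it were strict on a non-null event, a fixed rational $a$ would lie strictly between the two sides on a non-null event of $\G_\beta(\tau)$. On that event, select $m\in C_\beta(\iota,\tau)$ with $p_{O,C}(m)>a$. Then (c) and \eqref{pOC} give a contradiction.

Now define the analytic set
\[
D_O=\big\{(e,t):\ r_{O,[e|k]}(e,t)>\tfrac12\,\Pi_\beta(e,t)([e|k])\text{ for all large }k\big\}.
\]
By \eqref{rOC},
\[
\frac{r_{O,[\iota|k]}(\iota,\tau)}{\Pi_\beta(\iota,\tau)([\iota|k])}
=P\big(\Lambda_O(\tau)\mid\G_\beta(\tau)\vee\sigma(\iota_1,\dots,\iota_k)\big)\quad\text{a.s.}
\]
The right-hand side converges a.s.\ to the indicator of $\Lambda_O(\tau)$, which proves \eqref{hit}.

\medskip\noindent\emph{Step 3: the successor stage.}
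Regarding $D_O$ as a subset of $\Xi\times Y$, put
\begin{equation}\label{next}
C_{\beta+1}=\{m\in\mathbb G:\ m(D_O)=1\text{ for every }O\in\mathcal U\text{ containing }m\}.
\end{equation}
This set is analytic by Proposition \ref{dst}(4). Let $\zeta\in\V$ and $m=m_{\beta+1}(\zeta)$. The event $\{m\in O\}$ belongs to $\G_{\beta+1}(\zeta)$ and is a.s.\ contained in $\Lambda_O(\zeta)$. By \eqref{hit}, $m(D_O)=1$ a.s.\ on this event. This proves (a).

Let $\tau,\zeta,m,B,\bar\zeta$ be as in (b) at stage $\beta+1$, and put $\sigma=s_{\beta+1}(\tau)$. Choose one sequence $\zeta^n\in\V_\beta(\tau)$ which realizes all the essential unions $\Lambda_O(\tau)$, $O\in\mathcal U$. Put
\[
\sigma^n=s_{\beta+1}(\zeta^n),\qquad m^n=m_{\beta+1}(\zeta^n),\qquad
\delta_n=E[\rho(\zeta^n,\bar\zeta)\mid\F_{\sigma^n}].
\]
On the $\F_\sigma$-event $B\cap\{m\in O\}$ we have $m(D_O)=1$. Hence $(\iota,\tau)\in D_O$ a.s.\ on that event, and by \eqref{hit} some $m^n$ belongs to $O$. Note that $\int s_{\beta+1}\,dm=\sigma$ and $\int s_{\beta+1}\,dm^n=\sigma^n$.

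Fix $\varepsilon>0$. We have shown that, for almost every $\omega\in B$, each neighbourhood of $m(\omega)$ contains some $m^n(\omega)$ with $\sigma^n(\omega)<\sigma(\omega)+\varepsilon$. In Lemma \ref{dist}, choose first $l$ with $\eta_l(\omega)<\varepsilon/3$, and then a neighbourhood on which the integral of $\varphi_l$ varies by less than $\varepsilon/3$. This gives
\begin{equation}\label{cover}
B\subset\bigcup_n\{\delta_n\leq\varepsilon,\ \sigma^n\leq\sigma+\varepsilon\}\quad\text{a.s.}
\end{equation}
Choose $N$ such that the first $N$ of these events cover $B$ up to probability $\varepsilon$.

The strategy $\theta$ with $\theta_i=\tau_i^{[\beta]}\wedge(\tau_i^{[\beta+1]}+\varepsilon)$ is within $\varepsilon$ of $\tau^{[\beta+1]}$. It satisfies $\theta^{[\beta]}=\tau^{[\beta]}$ and $s_{\beta+1}(\theta)=(\sigma+\varepsilon)\wedge T$. Apply Lemma \ref{paste}(ii) to $\zeta^1,\dots,\zeta^N$ with $A_n=\{\delta_n\leq\varepsilon\}$, and to $(\theta,\partial)$ as the $(N+1)$-th element with $A_{N+1}=\Omega$. We obtain $\zeta^\nu\in\V$, and $P(B\cap\{\nu=N+1\})\leq\varepsilon$. Outside $B$ we have $\rho((\theta,\partial),\bar\zeta)\leq\varepsilon$. Therefore
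\[
E[\rho(\zeta^\nu,\bar\zeta)]\leq\sum_{n=1}^NE[1_{\{\nu=n\}}\delta_n]+\varepsilon+P(B\cap\{\nu=N+1\})\leq3\varepsilon.
\]
Since $\V$ is closed in $L^0(Y)$, we conclude that $\bar\zeta\in\V$. This proves (b).

\medskip\noindent\emph{Step 4: the limit stage.}
Let $\beta$ be a limit ordinal, and now let $\mathcal U$ be a countable base of $\mathbb M$. The sets
\[
D_O=\{(e,t):\ C_{\gamma_k}(e,t)\cap O\neq\emptyset\text{ for all large }k\},\qquad O\in\mathcal U,
\]
are analytic and depend on $t$ only through $t^{[\beta]}$. Define $C_\beta$ by the right-hand side of \eqref{next}. If $\zeta\in\V$, then $m_{\gamma_k}(\zeta)\in C_{\gamma_k}(\iota,\zeta)$ and $m_{\gamma_k}(\zeta)\to m_\beta(\zeta)$ a.s. So $(\iota,\zeta)\in D_O$ a.s.\ on $\{m_\beta(\zeta)\in O\}$, and (a) follows as before.

Let $\tau,\zeta,m,B,\bar\zeta$ be as in (b). By selection and (c), for each $k$ and $O$ there is $\zeta^{k,O}\in\V_{\gamma_k}(\tau)$ whose plan at stage $\gamma_k$ lies in $O$ whenever $C_{\gamma_k}(\iota,\tau)$ meets $O$. Almost surely on $B\cap\{m\in O\}$, this happens for all large $k$. Put
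\[
\delta_{k,O}=E[\rho(\zeta^{k,O},\bar\zeta)\mid\G_{\gamma_k}(\tau)].
\]
Lemma \ref{dist} gives $\inf_O\delta_{k,O}\to0$ a.s.\ on $B$. Fix $\varepsilon>0$. Let $\zeta^k$ equal $\zeta^{k,O}$ for the first $O$ with $\delta_{k,O}<\varepsilon$, and $(\tau^{[\beta]},\partial)$ if there is none. This choice is $\G_{\gamma_k}(\tau)$-measurable, and all the candidates belong to $\V_{\gamma_k}(\tau)$. By Lemma \ref{paste}(i), $\zeta^k\in\V$. Moreover,
\[
E[\rho(\zeta^k,\bar\zeta)]\leq\varepsilon+P\big(B\cap\{\inf\nolimits_O\delta_{k,O}\geq\varepsilon\}\big).
\]
Letting $k\to\infty$ and then $\varepsilon\to0$ gives $\bar\zeta\in\V$. This completes the induction.
\end{proof}

\section{Families which cannot be aggregated}

We first show that the assumption on the order in Theorem \ref{main}(i) is necessary.

\begin{theorem}\label{converse}
Suppose that the countable partially ordered set $I$ is not a well partial order. In the augmented filtration of a Brownian motion, there is an upper semicontinuous admissible family with values in $\{0,1\}$ which is not aggregated by any field.
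\end{theorem}

\begin{proof}
Let $(i_n)_{n\geq1}$ be a bad sequence, and put $b_n=4^{-n}T$. For $i\in I$, let $n(i)$ be the smallest $n$ with $i_n\preceq i$. For $x\in\{0,1\}^{\mathbb N}$ define
\[
\phi(x)_i=(1+x_{n(i)})\,b_{n(i)},
\]
with $\phi(x)_i=0$ if there is no such $n$. The map $\phi$ is continuous and takes values in $K$. Since the sequence is bad, $n(i_n)=n$, so $\phi$ is injective.

From the Brownian increments on $[b_{n+1},b_n]$, construct independent fair bits $\epsilon_n(u)$, $u\in\{0,1\}^{n-1}$. For deterministic $\alpha\in\{0,1\}^{\mathbb N}$, put
\[
x_n^\alpha=\alpha_n+\epsilon_n(\alpha_1,\dots,\alpha_{n-1})\pmod2,\qquad\kappa^\alpha=\phi(x^\alpha).
\]
Since $x^\alpha_n$ is $\F_{b_n}$-measurable, $\kappa^\alpha$ is a strategy. Let $X(\tau)$ be the indicator of the essential union over $\alpha$ of the events $\{\tau=\kappa^\alpha\}$. This is an admissible family.

For $\tau\in\T$, the event $\{\tau_{i_n}=\kappa^\alpha_{i_n}\text{ for all large }n\}$ belongs to $\F_{0+}$ and so has probability $0$ or $1$. If $\alpha\neq\alpha'$, then $x^\alpha$ and $x^{\alpha'}$ eventually use independent bits, so they differ infinitely often a.s. Hence $P(\tau=\kappa^\alpha)>0$ for at most one $\alpha$, and we can write $X(\tau)=1_{\{\tau=\kappa^{\alpha(\tau)}\}}$ with $\alpha(\tau)$ deterministic.

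Let $\tau^k\to\tau$ in probability. Every subsequence has a further subsequence along which $\tau^k\to\tau$ a.s.\ and $\alpha(\tau^k)$ converges to some $\alpha$. Along it, $\kappa^{\alpha(\tau^k)}\to\kappa^\alpha$, and therefore
\[
\limsup_kX(\tau^k)\leq1_{\{\tau=\kappa^\alpha\}}\leq X(\tau)\quad\text{a.s.}
\]
Thus $X$ is upper semicontinuous.

We have $X(\kappa^\alpha)=1$ for every $\alpha$. On the other hand, each $x^\alpha$ is uniformly distributed, so $X(\phi(x))=0$ for every deterministic $x$. For fixed $\omega$, the map $\alpha\mapsto x^\alpha(\omega)$ preserves the uniform measure on $\{0,1\}^{\mathbb N}$. If a field $F$ aggregated $X$, Fubini's theorem would give
\[
1=\int P\big(F(\kappa^\alpha)=1\big)\,d\alpha=\int P\big(F(\phi(x))=1\big)\,dx=0.\qedhere
\]
\end{proof}

\begin{remark}
The proof exhibits two lotteries over strategies which induce the same joint law of $\omega$ and the exercise dates, but have expected rewards $1$ and $0$. Under the assumptions of Theorem \ref{main}, this cannot happen for a bounded semicontinuous family. We do not know whether the family in Theorem \ref{converse} can be chosen continuous.
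\end{remark}

The remaining examples have $d=2$ and $T=4$. The first shows that two conditions which suffice for one stopping time no longer suffice for two.

\begin{example}\label{ex1}
Take the filtration of a Brownian motion $W$. For $\tau\in\St_0$, let $\chi(\tau)$ be the indicator of the essential union of the events $\{\tau=t\}$, $t\in[0,4]$. This family is admissible. No field $F$ agrees with it at all $\F_1$-measurable $\tau$ with values in $[1,2]$. Indeed, the deterministic times force $F=1$ a.e.\ on $[1,2]\times\Omega$. If $U$ is $\F_1$-measurable and uniform on $[0,1]$, then the times $1+((U+u)\bmod1)$, $u\in[0,1]$, force $F=0$ a.e.\ on the same set.
\begin{description}
\item[(1)] The admissible family $X(\tau,\sigma)=\chi(\tau)1_{\{\tau+\sigma=4\}}$ satisfies $\limsup_nX(\tau^n,\sigma^n)\leq X(\tau,\sigma)$ a.s.\ whenever $\tau^n\downarrow\tau$ and $\sigma^n\downarrow\sigma$. Taking $\sigma=4-\tau$ shows that it cannot be aggregated. So the semicontinuity in Theorem \ref{main} cannot be weakened to semicontinuity from the right.
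\item[(2)] Let $M_t=E[\operatorname{sgn}(W_4-W_2)\mid\F_t]$. The admissible family $X(\tau,\sigma)=1+\chi(\tau\wedge2)M_\sigma$ has expectation $1$ for all $(\tau,\sigma)$. Taking $\sigma=4$ shows that it cannot be aggregated. So the conclusion of Corollary \ref{rce} cannot be strengthened to $X(\tau)=F(\tau)$.
\end{description}
\end{example}

\begin{example}
Separability cannot be dropped from Theorem \ref{main}(i). Let $\F$ be generated by independent variables $U_t$, $t\in[0,1]$, uniform on $[2,3]$. Let $\F_s$ be trivial for $s<2$ and equal to $\F$ for $s\geq2$. Then $\tau\wedge2$ is deterministic for each stopping time $\tau$. Put $X(\tau,\sigma)=1_{\{\tau\leq1,\ \sigma=U_\tau\}}$. This family is upper semicontinuous, because $P(\sigma^n=U_{t_n})\to0$ when the $t_n$ are distinct and $\sigma^n$ converges in probability. Outside a null set, a field depends on only countably many of the $U_t$. For any other $t$, the identities $F(t,s)=0$ a.s., for all $s$, imply $F(t,U_t)=0$ a.s. But $X(t,U_t)=1$.
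\end{example}

The last example shows that the fields in Theorems \ref{rc} and \ref{main} need not inherit the regularity of the family.

\begin{example}
In the Brownian filtration, let $(U_n)$ be an $\F_2$-measurable sequence of independent uniform variables on $[3,4]$, independent of $\F_1$. Let $a_n$ be a continuous function with values in $[0,1]$ and support in $(2^{-n},2^{1-n})$, with $a_n(t_n)=1$ for some $t_n$. Put
\[
X(\tau,\sigma)=\sum_{n\ge1}a_n(\tau)\,(1-n|\sigma-U_n|)^+.
\]
Let $(\tau^k,\sigma^k)\to(\tau,\sigma)$ in probability. On $\{\tau>0\}$ the rewards converge by pathwise continuity. On $\{\tau=0\}$ the only term that can be nonzero has an $\F_1$-measurable index $\nu_k$ tending to infinity. By Bessel's inequality conditionally on $\F_1$, $U_{\nu_k}$ is asymptotically independent of $\sigma$, so the rewards tend to $0$ in probability. Thus $X$ is continuous. Any aggregating field equals $1$ at all the points $(t_n,U_n)$ and $0$ at $(0,7/2)$, a.s. A subsequence of these points decreases to $(0,7/2)$, so the field is neither upper semicontinuous nor right-continuous.
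\end{example}

\section{Aggregation of the optimal $d$-stopping problem under nonlinear expectation}

Let $\E$ be an $\mathbb F$-expectation as in the Appendix. No convexity or domination is assumed. Let $\{X(\tau),\tau\in\St_0^d\}$ be an admissible family with values in $\mathrm{Dom}^+(\E)$. Suppose that at time $S$ the rights in $J\subset\{1,\dots,d\}$ have been exercised at stopping times $\theta=(\theta_i)_{i\in J}$, with $\theta_i\leq S$. The continuation value is
\[
v^J(\theta;S)=\esssup\{\E_S[X(\tau)]:\ \tau_i=\theta_i\text{ for }i\in J,\ \tau_i\in\St_S\text{ for }i\notin J\}.
\]
In particular $v^\emptyset=v$. If some right remains, the reduction of \cite{KQR} and \cite{L} prescribes the next exercise at
\begin{equation}\label{rule}
\sigma^J(\theta;S)=\essinf\Big\{\sigma\in\St_S:\ v^J(\theta;\sigma)=\max_{i\notin J}v^{J\cup\{i\}}((\theta,\sigma);\sigma)\text{ a.s.}\Big\}.
\end{equation}

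\begin{theorem}\label{values}
Suppose that $X$ is separately right-continuous in probability. Then $X$ is aggregated by a field, and there are $\mathcal B([0,T]^J)\otimes\mathcal O$-measurable functions $V^J$, with values in $[0,\infty]$, such that
\[
v^J(\theta;S)=V^J(\theta,S)\quad\text{a.s.}
\]
for all $J$, $S$ and $\theta$ as above. If $J\neq\{1,\dots,d\}$, then also
\[
\sigma^J(\theta;S)=\inf\Big\{s\geq S:\ V^J(\theta,s)=\max_{i\notin J}V^{J\cup\{i\}}((\theta,s),s)\Big\}\quad\text{a.s.}
\]
\end{theorem}

\begin{proof}
Theorem \ref{rc} gives a field $F\geq0$ which aggregates $X$. Let $v^J_{L,n}$ be the value obtained by replacing $X$ with $X\wedge L$ and restricting the remaining stopping times to the $n$-th grid. Given a competitor $\tau$, round its remaining coordinates upwards, one at a time, on sufficiently fine grids. This gives grid-valued competitors whose rewards converge to $X(\tau)$ in probability, and a.s.\ along a subsequence. By dominated convergence, $v^J=\sup_{L,n\in\mathbb N}v^J_{L,n}$.

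Fix $L$ and $n$, and let $q^+$ denote the grid point after $q$. Define backwards
\[
U_T^J(u)=F(u,T,\dots,T)\wedge L,\qquad
U_q^J(u)=\max_{J'\supset J}\E_q\big[U^{J'}_{q^+}(u,q,\dots,q)\big],
\]
where $u\in[0,T]^J$, the case $J'=J$ is allowed, and the versions are those of Lemma \ref{proj}. By monotonicity, time consistency and the local property, backward induction shows that $U_q^J(\theta)=v^J_{L,n}(\theta;q)$ when $\theta\leq q$. This value is attained by choosing a maximizing $J'$ at each date. Consequently
\[
v^J_{L,n}(\theta;S)=\E_S\big[U^J_{[S]_n}(\theta)\big].
\]
Lemma \ref{proj}, with the $\F_S$-measurable parameter $(\theta,[S]_n)$, aggregates the right-hand side. The supremum over $L$ and $n$ gives $V^J$.

Let $\Gamma$ be the random set in the last assertion. It is optional because $\theta$ is $\F_S$-measurable, and it contains $T$ a.s. The stopping times in \eqref{rule} are exactly those whose graph lies in $\Gamma$ a.s. Hence $\inf\Gamma\leq\sigma^J(\theta;S)$. If the inequality were strict with positive probability, the optional section theorem would give a stopping time in $\Gamma$ which is less than $\sigma^J(\theta;S)$ with positive probability and equals $T$ otherwise. This contradicts \eqref{rule}.
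\end{proof}

\begin{remark}
The existence theorem of \cite{L} assumes that $\E$ is sub-additive and positively homogeneous. Its continuity hypothesis implies that $\E[|X(\tau^n)-X(\tau)|]\to0$ when one coordinate decreases to its limit. These assumptions imply that of Theorem \ref{values}. Indeed, the Hahn--Banach theorem gives a linear functional $Q\leq\E$ on bounded random variables. It is a probability measure by monotonicity, translation invariance and dominated convergence, and it is equivalent to $P$ by strict monotonicity. Hence $X(\tau^n)\to X(\tau)$ in probability. The exercise times defined in \cite{L} are therefore hitting times under the hypotheses of that theorem alone. We do not use their optimality here.
\end{remark}

\appendix
\renewcommand\thesection{Appendix A}
\section{ }
\renewcommand\thesection{A}

By an $\mathbb F$-expectation we mean a filtration consistent nonlinear expectation in the sense of \cite{BY} which satisfies hypotheses (H0)--(H4) of that paper. These are also listed in the Appendix of \cite{L}. We write $\E=\E_0$ and, as in those papers, take it to be real-valued when a nonlinear expectation is used. The set $\mathrm{Dom}^+(\E)$ of nonnegative elements of the domain contains all bounded nonnegative random variables. We use only the following properties, which also hold for the classical conditional expectation.

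\begin{proposition}[\cite{BY}]
For $\xi\in\mathrm{Dom}^+(\E)$, the process $\{\E_t[\xi]\}$ has an adapted RCLL version, whose value at $S\in\St_0$ is denoted by $\E_S[\xi]$. For $\xi,\eta,\xi_n\in\mathrm{Dom}^+(\E)$ we have:
\begin{description}
\item[(1)] if $\xi\leq\eta$, then $\E_S[\xi]\leq\E_S[\eta]$, and a.s.\ equality implies $\xi=\eta$ a.s.;
\item[(2)] $\E_S[\E_{S'}[\xi]]=\E_S[\xi]$ for $S\leq S'$;
\item[(3)] $\E_S[\xi1_B+\eta1_{B^c}]=\E_S[\xi]1_B+\E_S[\eta]1_{B^c}$ for $B\in\F_S$;
\item[(4)] $\E_S[\eta]=\eta$ and $\E_S[\xi+\eta]=\E_S[\xi]+\eta$ if $\eta$ is $\F_S$-measurable;
\item[(5)] if $\xi_n\leq\eta$ and $\xi_n\to\xi$ a.s., then $\E_S[\xi_n]\to\E_S[\xi]$ a.s.
\end{description}
\end{proposition}

In the next proposition all spaces are Polish, and the numbers refer to \cite{K}.

\begin{proposition}\label{dst}\leavevmode
\begin{description}
\item[(1)] Analytic sets are stable under countable unions, countable intersections, Borel images and Borel preimages. They are universally measurable (14.4, 21.10).
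\item[(2)] An analytic set $A\subset U\times Z$ admits a universally measurable selection on its projection to $U$ (Jankov--von Neumann, 18.1).
\item[(3)] A map with Borel graph is Borel (14.12). Every Borel set is the image of a Polish space under a continuous injection with Borel inverse (13.7, 15.2).
\item[(4)] If $A\subset U\times Z$ is analytic, then so is $\{(\mu,u,r):\mu(A_u)>r\}$, where $\mu$ ranges over the probability measures on $Z$ and $A_u$ is the section at $u$ (Kond\^o--Tugu\'e, 29.26).
\item[(5)] Let $\{\mu_v\}$ be a Borel family of subprobability measures on $Z$, indexed by a Polish space. An analytic set which is null for every $\mu_v$ is contained in a Borel set which is null for every $\mu_v$.
\end{description}
\end{proposition}

Part (5) is a standard application of the first reflection theorem (35.10). That theorem concerns properties $\Phi$ of sets such that $\{u:\Phi(A_u)\}$ is coanalytic whenever $A$ is analytic. It states that every analytic set with such a property is contained in a Borel set with the property. By (4), being null for every $\mu_v$ is such a property.

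\end{document}
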